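# Online Decision-Making with SGD in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Set-up

Consider a two-action contextual bandit run for $T$ rounds. The contexts $X_t\sim\mathcal P_X$ are independent, and the reward $Y_t$ has a fixed conditional law given $(X_t,A_t)$. Take a working model $\mu(A,X;\beta)$, with $\beta\in\mathbb R^d$ and $d\ge2$, whose greedy decision is linear in $\beta$:

$$I\{\mu(1,x;\beta)>\mu(0,x;\beta)\}=I\{\psi(x)^\top\beta>0\}.\tag{1.1}$$

Linear and logistic models have this form. The model need not be correct. For a loss $\ell$, the target is

$$\beta^*=\arg\min_\beta L(\beta),\qquad L(\beta)=\mathbb E^r\ell(\beta;O),\tag{1.2}$$

where $O=(X,A,Y)$ and $\mathbb E^r$ denotes expectation when $A$ is a fair coin independent of $X$. The dimension, the model, the data distribution and all tuning parameters may depend on $T$. Limits are taken as $T\to\infty$.

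We study the procedure of Chen (2019) with an optional burn-in $t_0$ and an exploration rate that is constant within a run. The original procedure has $t_0=0$.

**Algorithm 1: Weighted SGD with $\varepsilon$-greedy decisions**

Input: $\hat\beta_0=\bar\beta_0=0$, $\hat\pi_0=1/2$, steps $\alpha_t$, $\varepsilon\in(0,1]$, $t_0\ge0$. For $t=1,\dots,T$:

1. Observe $X_t$, draw $A_t\sim\mathrm{Bernoulli}(\hat\pi_{t-1}(X_t))$, and observe $Y_t$.
2. Put $g_t(\beta)=w_t\nabla\ell(\beta;O_t)$, where $w_t=\dfrac{A_t}{2\hat\pi_{t-1}(X_t)}+\dfrac{1-A_t}{2(1-\hat\pi_{t-1}(X_t))}$.
3. Set $\hat\beta_t=\hat\beta_{t-1}-\alpha_tg_t(\hat\beta_{t-1})$.
4. Set $\bar\beta_t=\hat\beta_t$ if $t\le t_0$, and $\bar\beta_t=(t-t_0)^{-1}\sum_{s=t_0+1}^t\hat\beta_s$ otherwise.
5. Set $\hat\pi_t(x)=(1-\varepsilon)I\{\psi(x)^\top\bar\beta_t>0\}+\varepsilon/2$.

Chen (2019) derives a normal limit for $\sqrt T(\bar\beta_T-\beta^*)$ in fixed dimension from the theorem of Polyak and Juditsky (1992). The weights have to be squared in that covariance calculation, and the corrected formula is in Chen, Lu and Song (2021). The argument needs the propensities to converge, which can fail when the two actions are tied.

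Chang et al. (2022) allow general weights and treat ties by modifying the policy. Shen, Zhang and Zhou (2026) allow dependent data and vanishing exploration, with a limit theorem that controls how often contexts fall near the decision boundary. Guo and Xu (2026) allow misspecification when the scaled inverse propensities converge. Non-normality at ties, and remedies that change the estimator, are studied by Zhang, Janson and Murphy (2020, 2021). In high dimension, Han, Sun and Zhang (2025) and Duan et al. (2024) use debiasing under low rank or sparsity. For independent data, Agrawalla, Balasubramanian and Ghosal (2025) treat the last least-squares SGD iterate when $T\gtrsim d^{1+\delta}$.

We extend the normal limit in two ways, assuming (1.1), strong convexity, fourth moments and a nondegenerate variance.

- With a burn-in, the dimension may grow as $d\log d=o(\varepsilon T)$ for least squares and as $d^2=o(\varepsilon T)$ for other smooth losses. No sparsity or debiasing is used.
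- If the directions of $\psi(X)$ spread over a growing number of dimensions, no margin condition is needed. The estimator is normal at ties and near ties, where the policy does not converge, and its covariance solves a matrix differential equation.

Write $n=T-t_0$, $N=\varepsilon n$, $D=d/\varepsilon$ and $H=\nabla^2L(\beta^*)$. Let $\mathcal F_t$ be the history up to round $t$. Matrix norms are operator norms, and $\|\cdot\|_2$ is the norm of $L^2(\mathcal P_X)$. The positive constants $\lambda,c,C$ do not depend on $T$, and $c,C$ may change from line to line. Since $w_t\le1/\varepsilon$, for $f\ge0$ and $k\ge1$,

$$\mathbb E[w_t^kf(O_t)\mid\mathcal F_{t-1}]\le\varepsilon^{1-k}\,\mathbb E^rf(O),\tag{1.3}$$

with equality when $k=1$.

Let $\Sigma_a(x)=\mathbb E[\nabla\ell(\beta^*;O)\nabla\ell(\beta^*;O)^\top\mid X=x,A=a]$ and $\Sigma=\mathbb E^r\Sigma_A(X)$. For a function $p$ from contexts to $[0,1]$, define

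$$B_a(x)=H^{-1}\Big[\frac{\varepsilon}{4-2\varepsilon}\Sigma_a(x)+\frac12\Sigma_{1-a}(x)\Big]H^{-1},\qquad \mathcal V[p]=\int\{pB_1+(1-p)B_0\}\,d\mathcal P_X.$$

If $p$ is the greedy rule in force at round $t$, then $\mathcal V[p]$ is the conditional covariance of $\sqrt\varepsilon H^{-1}g_t(\beta^*)$. The direction and the rescaled margin of a context are

$$\theta(x)=\psi(x)/\|\psi(x)\|,\qquad \eta(x)=\sqrt N\,\theta(x)^\top\beta^*,$$

with $\theta(x)=0$ if $\psi(x)=0$. Fix a deterministic unit vector $v=v_T$.

**A1.** *The loss is twice continuously differentiable in $\beta$, and the derivatives commute with $\mathbb E^r$. Also $\nabla^2L(\beta)\succeq\lambda I$ for all $\beta$, and $\|\beta^*\|\le C$.*

**A2.** *$\|\nabla^2L(\beta)-H\|\le K\|\beta-\beta^*\|$ for all $\beta$, where $0\le K=K_T\le C$.*

**A3.** *For all $\beta$ and all unit vectors $u,u'$,*
$$\mathbb E^r(u^\top\nabla\ell(\beta^*;O))^4\le C,\qquad \mathbb E^r(u^\top\nabla^2\ell(\beta;O)u')^2\le C.$$

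**A4.** *$u^\top\mathcal V[p]u\ge c$ for every $p$, when $u=v$ and when $u=\theta(x)\ne0$.*

**A5.** *$\rho:=\Big\|\mathbb E\dfrac{\theta(X)\theta(X)^\top}{1+\eta(X)^2}\Big\|\to0$.*

Least squares has $K=0$. A4 holds whenever $\varepsilon\ge c$ and $\Sigma\succeq cI$, and Example 1 verifies it for vanishing $\varepsilon$. For a fixed model in fixed dimension, A5 says that ties with $\psi(X)\ne0$ have probability zero. In growing dimension, A5 holds for every $\beta^*$ as soon as $\|\mathbb E\,\theta\theta^\top\|\to0$. This is the near-orthogonality condition of Diaconis and Freedman (1984).

The conditions on the tuning involve a sufficiently small constant $c_0>0$, determined by the constants in A1–A3. Put

$$b_t=\exp\Big(-\frac\lambda4\sum_{s=1}^t\alpha_s\Big),\qquad \bar\alpha=\frac1n\sum_{t=t_0+1}^T\alpha_t.$$

**S1.** *The steps are deterministic, with $c_0/D\ge\alpha_0\ge\alpha_1\ge\cdots>0$ and $\alpha_t^{-1}-\alpha_{t-1}^{-1}\le c_0$. Moreover $T\alpha_T\to\infty$ and $t_0=o(T)$.*

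**S2.** *$\sqrt{\varepsilon/T}\;b_{t_0}/\alpha_{t_0}\to0$ and $D\bar\alpha(1+K\sqrt N)\to0$.*

Note that S1 implies $N\sim\varepsilon T$ and $N/d\to\infty$.

Let $\Phi$ be the standard normal distribution function. Define

$$p(s,Q)(x)=\Phi\Big(\frac{s\,\eta(x)}{\sqrt{\theta(x)^\top Q\,\theta(x)}}\Big)$$

when $\psi(x)\ne0$, and $p(s,Q)(x)=0$ otherwise. The covariance equation is

$$Q(s)=\int_0^s\mathcal V[p(r,Q(r))]\,dr,\qquad0\le s\le1.\tag{1.4}$$

**Theorem 1.** *Assume (1.1), A1–A5, S1 and S2. Then (1.4) has a unique solution. With $\sigma^2=v^\top Q(1)v$,*

$$\sqrt N\,v^\top(\bar\beta_T-\beta^*)/\sigma\xrightarrow{d}\mathcal N(0,1).\tag{1.5}$$

*Conditions S1 and S2 can be met as follows.*

*(a) Without burn-in, take $\alpha_t=(c_0/D)(1+c_0^2t/D)^{-\gamma}$ with a fixed $\gamma\in(0,1)$, provided $d^2=o(N)$ and $K\sqrt N(d/N)^\gamma\to0$.*

*(b) With burn-in, take the schedule (1.15), provided*

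$$d\log d=o(\varepsilon T)\quad\text{and}\quad Kd=o(\sqrt{\varepsilon T}).\tag{1.6}$$

Equation (1.4) connects two explicit cases. If $|\eta(X)|\to\infty$ in probability, then $Q(1)=\mathcal V[I\{\psi^\top\beta^*>0\}]+o(1)$. For fixed $d$ and $\varepsilon$, the Cramér–Wold device then recovers the limit of Chen, Lu and Song. If instead $\psi(X)\neq0$ and $\psi(X)^\top\beta^*=0$ almost surely, then $p\equiv1/2$, and the asymptotic variance of $\sqrt T\,v^\top(\bar\beta_T-\beta^*)$ is

$$\frac{v^\top H^{-1}\Sigma H^{-1}v}{\varepsilon(2-\varepsilon)}.$$

Sections 1.1–1.4 prove the theorem and give an online estimator of $\sigma$. Section 1.5 shows that neither A5 nor either part of (1.6) can be dropped for schedules satisfying S1.

### 1.1 Linearization

Write $\Delta_t=\hat\beta_t-\beta^*$ and $e_t=\mathbb E\|\Delta_t\|^2$. For $1\le j\le n$, define a martingale $M_j$ and a remainder $R_j$ by

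$$M_j=-\sqrt{\frac\varepsilon n}\sum_{k=1}^jH^{-1}g_{t_0+k}(\beta^*),\qquad j\sqrt{\frac\varepsilon n}\,(\bar\beta_{t_0+j}-\beta^*)=M_j+R_j.\tag{1.7}$$

We use the decomposition of Polyak and Juditsky, but bound it one direction at a time. Discarding early iterates to forget the initial error is the tail averaging analyzed by Jain et al. (2018).

**Lemma 1.** *Under A1–A3, S1 and S2,*

$$\max_{j\le n}\sup_{\|u\|=1}\mathbb E|u^\top R_j|\to0,\qquad \bar e:=\frac1n\sum_{t=t_0+1}^Te_{t-1}\to0.$$

*Proof.* We repeatedly use the following fact, which is immediate by induction. If

$$y_t\le(1-\lambda\alpha_t)y_{t-1}+\alpha_tq_t\quad\text{and}\quad 0<q_{t-1}\le(1+\lambda\alpha_t/2)q_t,$$

then $y_t\le\max(y_0/q_0,2/\lambda)\,q_t$. By S1, $\alpha_{t-1}\le(1+2c_0\alpha_t)\alpha_t$. Hence $q_t$ may be $\alpha_t$, $b_t$, or a positive combination of the two.

By A3, for unit $u$,

$$\mathbb E^r\big(u^\top[\nabla\ell(\beta;O)-\nabla\ell(\beta^*;O)]\big)^2\le C\|\beta-\beta^*\|^2.\tag{1.8}$$

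Summing over coordinates and using (1.3) gives $\mathbb E\|g_t(\hat\beta_{t-1})\|^2\le CD(1+e_{t-1})$. Strong convexity and $\alpha_t\le c_0/D$ yield $e_t\le(1-\lambda\alpha_t)e_{t-1}+CD\alpha_t^2$. Therefore

$$e_t\le C(b_t+D\alpha_t)\le C.$$

Decompose $g_t(\hat\beta_{t-1})=H\Delta_{t-1}+\xi_t+r_t$, where

$$\xi_t=g_t(\hat\beta_{t-1})-\nabla L(\hat\beta_{t-1}),\qquad r_t=\nabla L(\hat\beta_{t-1})-H\Delta_{t-1}.$$

Put $\zeta_t=\xi_t-g_t(\beta^*)$. Both $\xi_t$ and $\zeta_t$ are martingale differences, and

$$\|\mathbb E\xi_t\xi_t^\top\|\le C/\varepsilon,\qquad\|\mathbb E\zeta_t\zeta_t^\top\|\le Ce_{t-1}/\varepsilon,\qquad\mathbb E\|r_t\|\le Ke_{t-1}.$$

Split $\Delta_t=U_t+W_t$, where $U_0=0$, $W_0=\Delta_0$, and

$$U_t=(I-\alpha_tH)U_{t-1}-\alpha_t\xi_t,\qquad W_t=(I-\alpha_tH)W_{t-1}-\alpha_tr_t.$$

Since $\|I-\alpha_tH\|\le1-\lambda\alpha_t$, the same induction gives

$$\|\mathbb EU_tU_t^\top\|\le C\alpha_t/\varepsilon,\qquad\mathbb E\|W_t\|\le C(b_t+KD\alpha_t).\tag{1.9}$$

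Next, S1 implies

$$\frac{b_{t-1}}{\alpha_{t-1}}-\frac{b_t}{\alpha_t}\ge b_t\Big(\frac{\lambda\alpha_t}{4\alpha_{t-1}}-c_0\Big)\ge cb_t.$$

Thus $b_t/\alpha_t$ decreases and $\sum_{t=t_0}^Tb_t\le Cb_{t_0}/\alpha_{t_0}$. In particular,

$$\bar e\le C\{b_{t_0}/(n\alpha_{t_0})+D\bar\alpha\}\to0.$$

Summation by parts over $t_0<t\le m$ gives

$$\sum_t\big[H\Delta_{t-1}+g_t(\beta^*)\big]=\frac{\Delta_{t_0}}{\alpha_{t_0}}-\frac{\Delta_m}{\alpha_m}+\sum_t\Delta_{t-1}\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)-\sum_t(\zeta_t+r_t).\tag{1.10}$$

Apply (1.9), together with $\alpha_t^{-1}-\alpha_{t-1}^{-1}\le c_0$, $n\bar\alpha\to\infty$, and

$$\sum_t\sqrt{\alpha_{t-1}}\,(\alpha_t^{-1}-\alpha_{t-1}^{-1})\le C\alpha_T^{-1/2}.$$

Uniformly in $j$ and unit $u$, we obtain

$$\mathbb E|u^\top R_j|\le C\Big\{\sqrt{\frac\varepsilon n}\frac{b_{t_0}}{\alpha_{t_0}}+KD\bar\alpha\sqrt N+(n\alpha_T)^{-1/2}+\bar e^{1/2}+n^{-1/2}\Big\}.$$

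The last term accounts for averaging $\Delta_t$ in place of $\Delta_{t-1}$. Every term tends to zero. ∎

### 1.2 Definition of $Q(s)$

By A3 and Jensen's inequality, for unit $u$,

$$\|u^\top B_au\|_2\le C,\qquad\|\mathcal V[p]\|\le C,\qquad\|\mathcal V[p]-\mathcal V[\tilde p]\|\le C\|p-\tilde p\|_2.\tag{1.11}$$

Call a continuous path of symmetric matrices *admissible* if $\|Q(s)\|\le Cs$ and $\theta(x)^\top Q(s)\theta(x)\ge cs$ whenever $\psi(x)\ne0$. Here the constants are those of (1.11) and A4. Every path of the form $\int_0^s\mathcal V[p_r]\,dr$ is admissible. Define the defect of an admissible path by

$$\operatorname{def}(Q)=\sup_{s\le1}\Big\|Q(s)-\int_0^s\mathcal V[p(r,Q(r))]\,dr\Big\|.$$

The right side of (1.4) is singular at $s=0$. However, each context makes it sensitive to $Q$ mainly when $s\eta(x)^2$ is of order one, which is a bounded window of logarithmic time. This gives stability for every distribution of margins.

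**Lemma 2.** *Under A1, A3 and A4, admissible paths satisfy*

$$\sup_{s\le1}\|Q(s)-\tilde Q(s)\|\le C\{\operatorname{def}(Q)+\operatorname{def}(\tilde Q)\}^{1/2}.$$

*Equation (1.4) has exactly one solution.*

*Proof.* For $q\in[cs,Cs]$,

$$\Big|\frac{\partial}{\partial q}\Phi\Big(\frac{s\eta}{\sqrt q}\Big)\Big|\le\frac Cs\sqrt{s\eta^2}\,e^{-cs\eta^2}\le\frac Cs.\tag{1.12}$$

By (1.11),

$$\|\mathcal V[p(s,Q(s))]-\mathcal V[p(s,\tilde Q(s))]\|\le\frac{\kappa(s)}s\|Q(s)-\tilde Q(s)\|,$$

where $\kappa(s)^2=C\,\mathbb E[s\eta(X)^2e^{-cs\eta(X)^2}]$. Fubini's theorem gives $\int_0^1\kappa(s)^2\,ds/s\le C$, whatever the law of $\eta(X)$. By Cauchy–Schwarz,

$$\int_\delta^1\kappa(s)\,\frac{ds}s\le C\sqrt{\log(1/\delta)}.$$

Let $\chi$ be the sum of the two defects. The integrals over $[0,\delta]$ contribute at most $C\delta$, so Gronwall's inequality gives

$$\sup_s\|Q(s)-\tilde Q(s)\|\le(\chi+C\delta)e^{C\sqrt{\log(1/\delta)}}\le C(\chi+\delta)\delta^{-1/2}.$$

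Take $\delta=\chi$ if $0<\chi<1$, and let $\delta\to0$ if $\chi=0$. For $\chi\ge1$ the claim follows from boundedness. This proves the inequality, and hence uniqueness.

For existence, put $Q^\delta(s)=s\mathcal V[0]$ on $[0,\delta]$. Continue it on $[\delta,1]$ by Picard iteration for $Q'=\mathcal V[p(s,Q)]$. The iteration preserves admissibility, and it converges by (1.12). Since $\operatorname{def}(Q^\delta)\le C\delta$, these paths are uniformly Cauchy as $\delta\to0$. Their limit solves (1.4). ∎

### 1.3 Averages of the decision rule

Let $I_j(x)=I\{\psi(x)^\top\bar\beta_{t_0+j}>0\}$ and

$$G(s)=\int_0^s\mathcal V[I_{\lfloor nr\rfloor}]\,dr.$$

Then $G(j/n)$ is the predictable covariance of $M_j$. If $t_0=0$, the fair coin in the first round changes this covariance by $O(1/n)$, which affects none of the limits below. By (1.3) and A3, for unit $u$,

$$\mathbb E|u^\top(M_j-M_{j-1})|^k\le Cn^{-1}N^{1-k/2},\qquad k=2,3,4.\tag{1.13}$$

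Write $\langle f,h\rangle=\int fh\,d\mathcal P_X$. The next lemma is the main step. Its method, showing that the martingale part of a population average vanishes, comes from mean-field particle systems (Sznitman, 1991). Here the contexts play the role of the particles.

**Lemma 3.** *Under the assumptions of Theorem 1, for each fixed $s\in(0,1]$,*

$$\sup_{\|f\|_2\le1}\mathbb E\big|\langle f,\ I_{\lfloor ns\rfloor}-p(s,G(s))\rangle\big|\to0,$$

*where the supremum is over deterministic functions $f$.*

*Proof.* Put $j=\lfloor ns\rfloor$ and

$$m_k(x)=\theta(x)^\top M_k,\qquad q_k(x)=\theta(x)^\top G(k/n)\theta(x),\qquad y=(j/n)\eta+m_j+\theta^\top R_j.$$

By (1.7), $I_j=I\{y>0\}$. By Lemma 1, $\mathbb E|m_j(x)+\theta(x)^\top R_j|\le C$ for every $x$.

*Step 1: truncation.* Fix $\Lambda>1$. The part of $f$ where $|f|>\Lambda$ contributes at most $1/\Lambda$. Both $I_j$ and $p(s,G(s))$ vanish where $\psi=0$. Where $|\eta|>\Lambda$, Markov's inequality shows that both differ from $I\{\eta>0\}$ by at most $C/(s\Lambda)$ in expectation.

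It therefore suffices, for each fixed $\Lambda$, to prove convergence uniformly over complex functions $f$ with $|f|\le1$ that are supported on

$$S=\{x:\psi(x)\ne0,\ |\eta(x)|\le\Lambda\}.$$

For every such $f$, Cauchy–Schwarz gives

$$\Big\|\int f\theta\,d\mathcal P_X\Big\|^2\le(1+\Lambda^2)\rho.\tag{1.14}$$

*Step 2: an exponential martingale.* Fix $\tau\in\mathbb R$. In Steps 2 and 3, constants may depend on $\tau$ and $\Lambda$. The function $\mathcal E_k=\exp(\mathrm i\tau m_k+\tau^2q_k/2)$ is bounded by $C$, and $\mathcal E_0=1$.

Write $\delta m_k$ and $\delta q_k$ for the increments. Then $\delta q_k\le C/n$ is the conditional variance of $\delta m_k$. Taylor's formula gives

$$\mathcal E_k-\mathcal E_{k-1}=\mathcal E_{k-1}\Big[\mathrm i\tau\,\delta m_k-\frac{\tau^2}2\{(\delta m_k)^2-\delta q_k\}+O\big(|\delta m_k|^3+|\delta m_k|/n+n^{-2}\big)\Big].$$

Integrate against $f$ and sum over $k\le j$. The first term becomes the martingale

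$$\mathrm i\tau\sum_{k\le j}\Big(\int f\mathcal E_{k-1}\theta\,d\mathcal P_X\Big)^\top(M_k-M_{k-1}).$$

Its variance is at most $C\rho$, by (1.11) and by (1.14) applied pathwise. The second term also becomes a martingale, with variance at most $C/N$ by Jensen's inequality and (1.13). The error terms have total expected size $O(N^{-1/2})$. Hence, uniformly in $f$,

$$\mathbb E|\langle f,\mathcal E_j-1\rangle|\le C(\sqrt\rho+N^{-1/2}).$$

*Step 3: the random variance.* We want to replace $f$ in this bound by the random function $fe^{-\tau^2q_j/2}$. Observe that $q_j$ belongs to the deterministic set

$$\mathcal C=\{(j/n)\,\theta^\top\mathcal V[p]\,\theta:\ 0\le p\le1\}\subset L^2(\mathcal P_X).$$

The map $p\mapsto\theta^\top\mathcal V[p]\theta$ is affine. Its linear part is the integral operator with kernel

$$(x,x')\mapsto\theta(x)^\top\{B_1(x')-B_0(x')\}\theta(x).$$

By (1.11), this operator has Hilbert–Schmidt norm at most $C$, so its $k$th singular value is at most $C/\sqrt k$. Thus $\mathcal C$ lies within $C/\sqrt k$ of a ball of radius $C$ in a $k$-dimensional affine space.

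For each $\iota>0$, the set $\mathcal C$ therefore contains a deterministic $\iota$-net whose size is bounded by a number $J(\iota)$ that does not depend on $T$ or $d$. Apply Step 2 to $fe^{-\tau^2q/2}$ for each $q$ in the net, and approximate $q_j$ by its nearest net point. This gives

$$\mathbb E\big|\langle f,e^{\mathrm i\tau m_j}-e^{-\tau^2q_j/2}\rangle\big|\le C\iota+CJ(\iota)(\sqrt\rho+N^{-1/2}).$$

Let $T\to\infty$ and then $\iota\to0$. By A5, the left side tends to zero uniformly in $f$.

*Step 4: indicators.* Replace $f$ by $fe^{\mathrm i\tau(j/n)\eta}$. For a smooth compactly supported function $F$, Fourier inversion and dominated convergence in $\tau$ give

$$\sup_f\mathbb E\Big|\Big\langle f,\ F(y)-\int F\big((j/n)\eta+\sqrt{q_j}\,z\big)\,d\Phi(z)\Big\rangle\Big|\to0.$$

Here the term $\theta^\top R_j$ in $y$ is negligible by Lemma 1, because $F$ is Lipschitz.

For small $\iota>0$, choose two such functions $F$ and $F_0$ with

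$$|I\{z>0\}-F(z)|\le F_0(z)+I\{|z|>1/\iota\},\qquad0\le F_0\le I_{[-\iota,\iota]}.$$

On $S$ we have $q_j\ge cs$, so the Gaussian mean of $F_0$ is at most $C\iota/\sqrt s$. The convergence just proved, used with $F_0$ and $f=I_S$, gives the same bound for $\limsup\mathbb E\langle I_S,F_0(y)\rangle$. On $S$, both $y$ and the Gaussian variable exceed $1/\iota$ in absolute value with probability at most $C(1+\Lambda)\iota$.

Letting $\iota\to0$ proves the claim with $p(j/n,G(j/n))$ in place of $p(s,G(s))$. These two functions differ by $o(1)$ uniformly on $S$. ∎

When the actions are tied everywhere and $\psi(X)\neq 0$, Lemma 3 shows that the greedy rule disagrees with any deterministic rule on about half of the contexts. Only its averages stabilize, and these determine the covariance.

### 1.4 Normality and the plugin estimator

*Proof of Theorem 1.* Define the admissible random path

$$\tilde G(s)=\int_0^s\mathcal V[p(r,G(r))]\,dr.$$

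Apply Lemma 3 with $f=u^\top(B_1-B_0)u$, which has bounded $L^2$ norm, and integrate over time. By dominated convergence,

$$a_T:=\sup_{s\le1}\sup_{\|u\|=1}\mathbb E\big|u^\top\{G(s)-\tilde G(s)\}u\big|\to0.$$

Take $u=\theta(x)$, use (1.12), and integrate over $x$. Since $p$ takes values in $[0,1]$,

$$\mathbb E\|p(s,G(s))-p(s,\tilde G(s))\|_2^2\le\min(1,Ca_T/s).$$

It follows from (1.11) that $\mathbb E\operatorname{def}(\tilde G)\le C\sqrt{a_T}\to0$. Lemma 2 gives $\|\tilde G(1)-Q(1)\|\xrightarrow{p}0$. Consequently

$$v^\top G(1)v-\sigma^2\xrightarrow{p}0,\qquad c\le\sigma^2\le C.$$

A martingale difference array converges to $\mathcal N(0,1)$ if its summed conditional variances converge in probability to one and its summed fourth moments tend to zero (Hall and Heyde, 1980, Section 3.2). By (1.13), this applies to $v^\top M_n/\sigma$. Lemma 1 and (1.7) now give (1.5).

It remains to check the schedules. In (a), $\alpha_t^{-1}$ has slope at most $\gamma c_0$, and

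$$T\alpha_T\asymp(N/d)^{1-\gamma},\qquad D\bar\alpha\asymp(d/N)^\gamma,\qquad\sqrt{\varepsilon/T}\,b_0/\alpha_0=d/(c_0\sqrt N).$$

So S1 and S2 hold under the stated conditions.

In (b), condition (1.6) implies

$$z_T:=\frac d{\varepsilon T}\big\{\log(\varepsilon T)+K\sqrt{\varepsilon T}\big\}\to0.$$

For the logarithmic term, consider $d\le\sqrt{\varepsilon T}$ and $d>\sqrt{\varepsilon T}$ separately. Choose

$$t_0=\lceil T\sqrt{z_T}\rceil,\qquad\frac1{\alpha_t}=\frac D{c_0}+c_0\Big(\min(t,t_0)-\frac{t_0}2\Big)_+.\tag{1.15}$$

Then $t_0=o(T)$ and $(D/t_0)\{\log(\varepsilon T)+K\sqrt{\varepsilon T}\}\to0$. Moreover $\alpha_{t_0}=\alpha_T=\bar\alpha\asymp1/t_0$ and $b_{t_0}\le e^{-ct_0/D}$. These relations give S1 and S2. ∎

To estimate $\sigma$, we track $u^*=H^{-1}v$ by a second stochastic gradient recursion, in the manner of Agarwal, Bullins and Hazan (2017). Let $\Pi$ be the projection onto a centered ball of fixed radius at least $1/\lambda$. Starting from $\hat u_0=0$, put

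$$\hat u_t=\Pi\big[\hat u_{t-1}-\alpha_t\{w_t\nabla^2\ell(\hat\beta_{t-1};O_t)\hat u_{t-1}-v\}\big],\qquad\hat\sigma^2=\frac\varepsilon n\sum_{t=t_0+1}^T\{\hat u_{t-1}^\top g_t(\hat\beta_{t-1})\}^2.$$

This uses $O(d)$ memory and one Hessian–vector product per round. It does not require solving (1.4) or knowing whether there are ties.

**Theorem 2.** *Under the assumptions of Theorem 1, $\hat\sigma/\sigma\xrightarrow{p}1$. Hence $\sqrt N\,v^\top(\bar\beta_T-\beta^*)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* Let $h_t=\mathbb E\|\hat u_t-u^*\|^2$, which is bounded. We have

$$\nabla^2L(\beta)u-v=\nabla^2L(\beta)(u-u^*)+\{\nabla^2L(\beta)-H\}u^*.$$

The projection is nonexpansive and fixes $u^*$. Thus A1–A3, (1.3) and Young's inequality give

$$h_t\le(1-\lambda\alpha_t)h_{t-1}+C\alpha_te_{t-1}+CD\alpha_t^2.$$

Dividing by $\alpha_t$ and summing by parts,

$$\bar h:=\frac1n\sum_{t=t_0+1}^Th_{t-1}\le C\{(n\alpha_T)^{-1}+\bar e+D\bar\alpha\}\to0.$$

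Let $\tilde\sigma^2=\sum_{j\le n}\{v^\top(M_j-M_{j-1})\}^2$. The triangle inequality in $\mathbb R^n$, with (1.3), (1.8) and A3, gives

$$\mathbb E(\hat\sigma-\tilde\sigma)^2\le\frac\varepsilon n\sum_{t=t_0+1}^T\mathbb E\{\hat u_{t-1}^\top g_t(\hat\beta_{t-1})-u^{*\top}g_t(\beta^*)\}^2\le C(\bar h+\bar e)\to0.$$

Finally, $\mathbb E(\tilde\sigma^2-v^\top G(1)v)^2\le C/N$ by (1.13), and $v^\top G(1)v-\sigma^2\xrightarrow{p}0$. ∎

**Example 1: Linear model**

Let $X\in\mathbb R^{d/2}$ and $\phi(A,X)=((1-A)X^\top,AX^\top)^\top$. Take $\mu=\phi^\top\beta$ and $\ell=(Y-\phi^\top\beta)^2/2$. Write $\epsilon^*=Y-\phi^\top\beta^*$ for the residual, which need not have conditional mean zero. Suppose that $\|\beta^*\|\le C$ and, for unit $u$,

$$\mathbb EXX^\top\succeq cI,\qquad\mathbb E^r[(u^\top X)^4(1+\epsilon^{*4})]\le C,\qquad\mathbb E(\epsilon^{*2}\mid X,A)\ge c,\qquad\|X\|\xrightarrow{p}\infty.$$

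The covariates may be discrete, may have dependent coordinates, and may include an intercept.

A1–A3 hold with $K=0$. Put $\Gamma=\mathbb EXX^\top$. For a unit contrast $u=(-a^\top,a^\top)^\top/\sqrt2$, the explored action alone gives $u^\top\mathcal V[p]u\ge c\,a^\top\Gamma^{-1}a\ge c$. Every nonzero $\theta(x)$ is such a contrast. So A4 holds for all $\varepsilon$ when $v$ is a contrast, and for all $v$ when $\varepsilon\ge c$. For every $\Lambda$,

$$\rho\le P(\|X\|\le\Lambda)+C/\Lambda^2,$$

so A5 holds whatever the value of $\beta^*$.

For these $v$, the Wald interval is therefore asymptotically exact if $d\log d=o(\varepsilon T)$ with burn-in, or if $d^2=o(\varepsilon T)$ without it. This holds along every sequence of parameters satisfying the stated bounds, including zero and arbitrarily small treatment effects.

**Example 2: Logistic model**

With the same $\phi$, let $P(Y=1\mid A,X)=(1+e^{-\phi^\top\beta_0})^{-1}$, where $\|\beta_0\|\le R$ for a known constant $R$. Suppose that $\varepsilon\ge c$, $\mathbb EXX^\top\succeq cI$, $\mathbb E(u^\top X)^4\le C$ for unit $u$, and $\|X\|\xrightarrow{p}\infty$.

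Cross entropy is not globally strongly convex, so add the penalty $h(\|\beta\|)$ to it. Here $h=0$ on $[0,R]$, and $h''$ rises smoothly from $0$ at $R$ to $1$ at $2R$ and stays there. The penalty leaves $\beta^*=\beta_0$ and $H=\Sigma$ unchanged. Its Hessian is bounded and Lipschitz, and is at least $cI$ for $\|\beta\|\ge2R$.

For $\|\beta\|\le2R$,

$$\mathbb E^r[(u^\top\phi)^2I\{|\phi^\top\beta|\le\Lambda\}]\ge c-C/\Lambda^2,$$

so the expected cross entropy is strongly convex on that ball. The fourth-moment bound gives A2 and A3, and A4 follows from $\Sigma=H$. A5 is checked as in Example 1. With burn-in, the Wald interval is thus asymptotically exact for all such $\beta_0$ when $d^2=o(T)$.

### 1.5 Necessity of the conditions

The following lower bounds concern Algorithm 1 with schedules satisfying S1. They are not claims about all estimators. The barrier in (b) is the analogue of the classical one for likelihood estimators (Portnoy, 1988).

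**Proposition 3.** *Let the schedule satisfy S1.*

*(a) If $d\to\infty$, there is a correctly specified linear model satisfying A1–A5 in which (1.5) forces $d\log d=o(\varepsilon T)$. If $t_0=0$, it forces $d^2=o(\varepsilon T)$.*

*(b) If $\varepsilon=1$, $K\le C$ and $Kd\ge c\sqrt T$, there is a loss satisfying A1–A5 for which $\sqrt T\,v^\top(\bar\beta_T-\beta^*)$ is not tight.*

*(c) There is a model with $d=2$ satisfying A1–A4 in which (1.5) fails for every schedule that also satisfies S2, even if $\sigma$ is replaced by an arbitrary positive statistic.*

*Proof.* (a) Take $X\sim\mathcal N(0,I_d)$, $\mu=(2A-1)X^\top\beta$, standard normal errors and squared loss. Let $v=\beta^*$ be a unit vector. Then $H=I$, $K=0$, $\mathcal V[p]=I/(2-\varepsilon)$ and $\rho\le1/d$.

In the proof of Lemma 1, $U_t$ has mean zero. Summation by parts as in (1.10), with the first bound in (1.9), shows that $\sqrt N\,n^{-1}\sum_{t>t_0}v^\top U_t$ is bounded in $L^2$. This uses S1 but not S2. The other part, $W_t=-\prod_{s\le t}(1-\alpha_s)\beta^*$, is deterministic.

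By uniform integrability, (1.5) forces the normalized bias to vanish. Keeping only the first $\lfloor D\rfloor$ averaged iterates, its size is at least

$$\frac{\sqrt N}n\lfloor D\rfloor\,e^{-2c_0(t_0+D)/D}\ge c\,\frac d{\sqrt N}\,e^{-2c_0t_0/D}.$$

For $t_0=0$, this forces $d^2=o(N)$. If $d\log d\ge cN$ along a subsequence, then $t_0/D=o(N/d)=o(\log d)$. The bound is then at least $d^{1/2-o(1)}$, which diverges.

(b) Here $d\to\infty$. Write $\beta=(\beta_1,\beta')$. Take $X\sim\mathcal N(0,I_d)$, $\psi(x)=x$, $v=(1,0,\dots,0)^\top$, and

$$\ell(\beta;O)=\frac12\|\beta\|^2-\beta^\top X+aK\tanh(\beta_1)\frac{\|\beta'\|^2}{1+\|\beta'\|^2}.$$

For a small constant $a>0$, A1–A5 hold with $\beta^*=0$ and $H=I$. Also $v^\top r_t\ge0$ for every $t$.

Now $U_t\sim\mathcal N(0,y_tI)$, where $y_t\le C\alpha_t$. For $t\ge T/3$ and large $T$,

$$y_t\ge\frac{\alpha_t}2\Big\{1-\prod_{s\le t}(1-2\alpha_s)\Big\}\ge\frac{\alpha_t}4.$$

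Because $\Delta_0=0$, the proof of (1.9) gives $\mathbb E\|W_t\|\le Ca\,d\alpha_t\le Ca\sqrt{d\alpha_t}$. Hence, for small $a$ and each $t\in[T/2,3T/4]$, with probability at least $0.9$ we have both $\|\Delta_{t-1}'\|^2\ge cd\alpha_T$ and $|v^\top\Delta_{t-1}|\le1$. On this event $v^\top r_t\ge cKd\alpha_T$. By Markov's inequality, the event occurs for at least half of these $t$ with probability at least $0.8$.

Every $r_t$ has a nonnegative coefficient in $-\sum_{s>t_0}W_s$. For $t\in[T/2,3T/4]$, this coefficient is at least $1-(1-\alpha_t)^{T/4}\ge1/2$. So with probability at least $0.8$,

$$\Big|\frac{\sqrt T}n\sum_{s>t_0}v^\top W_s\Big|\ge c\,\frac{Kd}{\sqrt T}\,T\alpha_T\to\infty.$$

The contribution of $U$ is tight, as in (a).

(c) Take no covariates, $\mu(a;\beta)=\beta_a$ and squared loss. Let $Y\mid A=a\sim\mathcal N(0,\sigma_a^2)$ with distinct positive variances, fix $\varepsilon\in(0,1)$, and let $v=\theta=(-1,1)^\top/\sqrt2$. The variance rates of $v^\top M$ under the two greedy actions are

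$$s_+^2=\sigma_0^2+\frac{\varepsilon}{2-\varepsilon}\sigma_1^2,\qquad s_-^2=\sigma_1^2+\frac{\varepsilon}{2-\varepsilon}\sigma_0^2,$$

and they differ.

By (1.13), the processes $v^\top M_{\lfloor ns\rfloor}$ and their predictable variances are jointly tight. Every limit $m$ is a continuous martingale whose variance rate lies between $s_+^2$ and $s_-^2$. By the occupation formula, $m$ spends no time at zero. Lemma 1 then identifies the rate as $s_+^2$ on $\{m>0\}$ and $s_-^2$ on $\{m<0\}$.

This is the oscillating Brownian motion of Keilson and Wellner (1978), for which $P(m_1=0)=0$ and $P(m_1>0)=s_-/(s_++s_-)$. The probability that the estimation error is positive therefore does not tend to $1/2$. Dividing by a positive statistic does not change that probability. ∎
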